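\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bk}{\mathrm{bk}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{The Delay Exponent of Finite Buffers and Asymptotically Optimal Memory Allocation in Long Line Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much mean delay finite buffers add to a long store-and-forward line of erasure links. The throughput is fixed below the min-cut, and the erasure probabilities are arbitrary within a fixed compact range. Let $\theta_i$ be the overflow exponent of an unlimited queue served by link $i$, and let $M_{ij}$ be the memory between links $i$ and $j$. If all buffers are of a large order $m$ and the number of hops is at least $e^{Cm}$, then the added delay of the best schedule is $\sum_{i<j}e^{-(\theta_i+\theta_j)M_{ij}}$, up to factors polynomial in $m$. For identical links, the delay added per hop thus decays like the \emph{square} of the overflow probability. We deduce the least total memory that keeps the added delay below $\eta$ per hop, with its exact leading constant as $\eta\to0$ on lines of at least $\eta^{-C}$ hops. An explicit allocation attains it.
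\end{abstract}

\section{Introduction}

A relay on a line of lossy links holds each packet until the next hop accepts it. When its buffer fills, the link before it is blocked, and the blocking can spread upstream. A designer who must sustain a given throughput needs to know how much delay this causes and which relays should receive memory.

Vellambi, Torabkhani and Fekri~\cite{VTF,VTFj} asked for this trade-off between throughput, delay and buffer size, building on the two-hop analysis of~\cite{Lun}. The exact Markov chain is exponentially large, so they replaced it by small chains coupled through rates and blocking probabilities. From these they obtained estimates of delay and a qualitative rule for allocating memory. As with the decomposition methods for production lines~\cite{Ger}, the accuracy of the estimates is supported by simulation.

Rigorous work on long lines includes Kelly's study of throughput~\cite{Kelly} and Martin's laws of large numbers for tandem queues with blocking~\cite{Martin}. The closest work to ours is that of Sepp\"al\"ainen~\cite{Sep,Sep2} on $K$-exclusion, the continuous-time line with identical links and buffers of size $K$. He proved that a concave flux function relates throughput to occupancy, and hence to delay. This function is known explicitly only for $K=1$ and $K=\infty$. To our knowledge, the exponential rate at which the finite-buffer curve approaches the unlimited one has not been determined, even for identical links.

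We work in the discrete-time model of~\cite{VTF}, at a fixed throughput below the min-cut and with erasure probabilities in a fixed compact range. We prove the following.
\begin{itemize}
\item[1.] For large buffers of comparable size $m$ and at least $e^{Cm}$ hops, the added delay equals an explicit sum over pairs of links, up to factors polynomial in $m$ (Theorem~\ref{main}). Each term is a product of two overflow probabilities.
\item[2.] For a small per-hop delay allowance $\eta$ and at least $\eta^{-C}$ hops, the least total memory over all allocations is $(1+o(1))W\log(1/\eta)$. The constant $W$ and the allocation come from a one-line recursion (Theorem~\ref{alloc}).
\end{itemize}
The reason for the product is as follows. A link is blocked when the links after it have been unusually slow, which costs one overflow probability. The lost transmission is normally made up before the queue ahead has drained. It matters only if the upstream side then becomes unusually slow in its turn, which costs a second overflow probability.

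Section~\ref{model} defines the model, and Section~\ref{analysis} turns delay into a shortest-path problem. Section~\ref{delay} proves the delay formula. Section~\ref{trade} treats memory allocation and compares our results with the estimate of~\cite{VTF}. Section~\ref{conc} lists what remains open.

\section{Problem Statement and Network Model}\label{model}

The nodes are $v_0,\ldots,v_h$, and link $i$ joins $v_{i-1}$ to $v_i$. Relay $v_i$, which lies between links $i$ and $i+1$, can hold $m_i\ge1$ packets. Link $i$ can carry a packet in epoch $t$ if $X_i(t)=1$. The $X_i(t)$, $t\in\mathbb Z$, are independent Bernoulli variables of mean $p_i=1-\ve_i$. Throughout, we fix
\[
0<\lambda<p_-\le p_+<1\qquad\text{and assume that } p_-\le p_i\le p_+\text{ for all } i .
\]

A \emph{schedule} consists of nondecreasing integer processes $N_0,\ldots,N_h$ that start from zero. Here $N_0(t)$ counts the packets released before time $t$, and $N_i(t)$ counts those that have crossed link $i$. The constraints are
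\begin{equation}\label{cons}
N_i(t+1)\le N_i(t)+X_i(t),\qquad N_i(t+1)\le N_{i-1}(t),\qquad N_i(t)\le N_{i+1}(t)+m_i
\end{equation}
for $1\le i\le h$, the last one being absent for $i=h$. A schedule may be centralized and may know future erasures. Given $N_0$, the acknowledgement scheme of~\cite{VTF} is the \emph{greedy} schedule, which makes each $N_i(t+1)$ as large as (\ref{cons}) allows.

The throughput of a schedule is $\liminf_T\E N_h(T)/T$. Its mean delay is the waiting time per delivered packet,
\[
\limsup_{T\to\infty}\frac{\sum_{t<T}\E[N_0(t)-N_h(t)]}{\E N_h(T)} .
\]
Let $D$ be the infimum of the mean delay over schedules of throughput at least $\lambda$. Define
\[
D_0=\sum_{i=1}^h\frac{1-\lambda}{p_i-\lambda},\qquad \theta_i=\log\frac{p_i(1-\lambda)}{\lambda(1-p_i)} .
\]
With unlimited buffers and Bernoulli($\lambda$) releases, the mean delay is $D_0$, and the queue before link $i$ exceeds $k$ with probability $(\lambda/p_i)e^{-\theta_ik}$. For $i<j$, put
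\[
M_{ij}=m_i+\cdots+m_{j-1},\qquad z_{ij}=e^{-(\theta_i+\theta_j)M_{ij}},\qquad z_i=\sum_{j>i}z_{ij},\qquad Z=\sum_{i<h} z_i .
\]

Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\lambda,p_-,p_+$ and on the parameters $\Lambda$ and $K$ introduced below.

\section{Finite-Buffer Analysis}\label{analysis}

\subsection{Delay as a shortest-path problem}

We use a path representation of the kind found in~\cite{Martin,Sep}. The vertices are the pairs $(i,t)$ of a link and a time. There are three kinds of directed edges.
\begin{itemize}
\item A \emph{wait} $(i,t)\to(i,t+1)$ costs $X_i(t)$.
\item A \emph{forward step}, horizontal $(i,t)\to(i+1,t)$ or diagonal $(i,t)\to(i+1,t+1)$, costs $0$.
\item A \emph{back step} $(i+1,t)\to(i,t)$, across the relay $v_i$, costs $m_i$.
\end{itemize}
A path is \emph{free} if it has no back step. Let $\Gamma(P,Q)$ be the least cost from $P$ to $Q$. Let $\Gamma^\infty$ be the least cost over free paths, and $\Gamma'$ the least cost when back steps are charged half price. Thus $\Gamma'\le\Gamma\le\Gamma^\infty$. Reversing time, the order of the links and all edges gives a model of the same kind, which we call the \emph{mirror image}.

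\begin{lem}\label{path}
Let $\Gamma_t=\Gamma((1,-t),(h,0))$. Then
\[
\sup_{t\ge0}(\lambda t-\E\Gamma_t)\le\lambda D\le2+\E\sup_{t\ge0}(\lambda t-\Gamma_t).
\]
\end{lem}
\begin{IEEEproof}
View a schedule as a function $N$ on vertices. By (\ref{cons}), it increases along each edge by at most the cost of that edge. Hence $N_h(s+t)\le N_0(s)+\Gamma((1,s),(h,s+t))$. Summing over $s<T$ gives
\[
\sum_{s<T}\E[N_0(s)-N_h(s)]\ge t\,\E N_h(T)-t^2-T\,\E\Gamma_t,
\]
which proves the first inequality.

For the second, take the greedy schedule with $N_0(t)=\lfloor\lambda t\rfloor$. Follow tight constraints back from $(h,t)$ until the source or time $0$ is reached. This gives a time $u\le t$ with $N_h(t)\ge\lambda u-2+\Gamma((1,u),(h,t))$. So the right side of the lemma bounds $\E[N_0(t)-N_h(t)]$ for every $t$. If it is finite, the throughput is $\lambda$.
\end{IEEEproof}

Changing the erasures of one epoch changes the cost of any path by at most $1$. So if $P$ and $Q$ are $v$ epochs apart, the bounded-differences inequality~\cite{McD} gives
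\begin{equation}\label{conc1}
\E e^{\sigma(\Gamma-\E\Gamma)}\le e^{\sigma^2v/8}\quad(\sigma\in\mathbb R),\qquad \Pr[|\Gamma-\E\Gamma|>u]\le2e^{-2u^2/v}.
\end{equation}
The same holds for $\Gamma'$, and for $\Gamma^\infty$ when it is finite.

\subsection{Stationary flows}

Fix a closed interval $J\subset(0,p_-)$ centered at $\lambda$, and let $J_0$ be its middle half. A \emph{stationary flow} of rate $\mu\in J$ with source at link $x\ge0$ is defined as follows. The process $N_x$ has independent Bernoulli($\mu$) increments, indexed by $\mathbb Z$ and independent of $X$. For $i>x$, we run
\begin{equation}\label{flow}
N_i(t+1)=\min\{N_i(t)+X_i(t),\,N_{i-1}(t)\}
\end{equation}
in its stationary regime. The discrete-time Burke theorem~\cite{HB} gives two facts. Every $N_i$ has independent Bernoulli($\mu$) increments. At a fixed time, the queue lengths $N_{i-1}(t)-N_i(t)$ are independent, with geometric tails and means
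\[
f_i(\mu)=\frac{\mu(1-\mu)}{p_i-\mu}=\mu-\ve_i+\frac{p_i\ve_i}{p_i-\mu}.
\]
On $J$, the functions $f_i$, $f_i'$, $f_i''$ and $\mu f_i'-f_i$ all lie in $[c,C]$. Put $\rho_\mu(b)=\sum_{1<i\le b}f_i(\mu)$, so that $\rho_\lambda(h)=\lambda D_0+O(1)$.

For $P=(a,s)$ and $Q=(b,s+v)$ with $v\ge0$, we call $v$ the \emph{duration} and $b-a$ the \emph{displacement}. Define
\[
g_\mu(P,Q)=\mu v-\rho_\mu(b)+\rho_\mu(a),\qquad \Delta_\mu(P,Q)=\partial_\mu g_\mu(P,Q)=v-\sum_{a<i\le b}f_i'(\mu),
\]
where the sum is signed if $b<a$. Both quantities are additive along paths. If the source is to the left of $a$, then $N(Q)-N(P)$ has mean $g_\mu(P,Q)$ and is at most the cost of any free path from $P$ to $Q$. Together with Taylor's formula, this gives
\begin{equation}\label{taylor}
\E\Gamma^\infty\ge g_\mu,\qquad \max(g_{\mu+\kappa},g_{\mu-\kappa})\ge g_\mu+\kappa|\Delta_\mu|-C\kappa^2|b-a|\qquad(\mu\pm\kappa\in J).
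\end{equation}
The pair $(P,Q)$ has \emph{slope} $\mu$ if $b>a$ and $\Delta_\mu(P,Q)=0$. If $b>a$, $\mu\in J_0$ and $|\Delta_\mu|\le\kappa(b-a)$ with $\kappa$ small, then the pair has a slope within $C\kappa$ of $\mu$.

Follow the minimum in (\ref{flow}) backward from $Q$, preferring the second term in a tie, until link $a$ is reached at a vertex $P$. This happens almost surely, because every queue empties infinitely often. The result is a free path of cost exactly $N(Q)-N(P)$, which we call the \emph{tight path}. The next lemma is a weak form of the exit-point estimates of~\cite{BCS}.

\begin{lem}\label{exit}
Let $\mu\in J_0$, let $Q=(b,t)$, let $d=b-a\ge C$, and let the source be to the left of $a$. Except with probability $Ce^{-cd^{1/3}}$, the tight path starts on link $a$ at a vertex $P$ with $|\Delta_\mu(P,Q)|\le Cd^{5/6}$. Moreover, if $P'$ is on link $a$ and $(P',Q)$ has slope $\mu$, then $\E\Gamma^\infty(P',Q)\le g_\mu(P',Q)+Cd^{5/6}$.
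\end{lem}
\begin{IEEEproof}
Let $P_v=(a,t-v)$. We use (\ref{conc1}), Burke's theorem and Chernoff bounds. Outside an event of the stated probability, both $\Gamma^\infty(P_v,Q)$ and $N(Q)-N(P_v)$ are within $(v+d)^{2/3}$ of their means for all $v\ge0$. They are equal when $P_v=P$. So (\ref{taylor}) with $\kappa=d^{-1/6}$ gives $|\Delta_\mu(P,Q)|\le Cd^{1/6}(v+d)^{2/3}$. Since $v\le Cd+|\Delta_\mu(P,Q)|$, this forces $v\le Cd$, and the first claim follows.

The times of $P$ and $P'$ differ by $|\Delta_\mu(P,Q)|$. From $P'$ we can join the tight path by waiting or by moving horizontally forward, at a cost of at most this difference. On the exceptional event we use $\Gamma^\infty(P',Q)\le Cd$.
\end{IEEEproof}

\subsection{A first estimate for finite buffers}

In this subsection all $m_i$ are at least $m$, and $m$ is large.

\begin{lem}\label{chain}
Let $\mu\in J$, and let $V$ be a function on links with increments in $[c,C]$. For $P=(a,s)$ and $Q=(b,s+v)$, put $\Phi(P,Q)=\Gamma(P,Q)-\mu v+V(b)-V(a)$. Let $\ell\ge C$ be an integer. If $\E\Phi\ge-\sqrt\ell$ whenever $v\le\ell$, then $\E\Phi\ge-v\ell^{-1/3}$ whenever $v\ge\ell$. The same holds with $\Gamma'$ in place of $\Gamma$.
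\end{lem}
\begin{IEEEproof}
Let $\sigma=\ell^{-1/2}$. For $v\le\ell$, we have $\E e^{-\sigma\Phi}\le e^{9/8}$ by (\ref{conc1}). Since $m$ is large, we also have the deterministic bound
\begin{equation}\label{far}
\Phi\ge c|b-a|-\ell .
\end{equation}
Hence $\sum_b\E e^{-\sigma\Phi}\le C\ell$ for every $a$. Now cut a duration $v\ge\ell$ into at most $2v/\ell$ blocks of length at most $\ell$, and sum over the positions of an optimal path at the cuts. The blocks are independent, so $\E e^{-\sigma\Phi}\le(C\ell)^{2v/\ell}$. Jensen's inequality finishes the proof.
\end{IEEEproof}

\begin{lem}\label{crude}
There is $\delta=e^{-cm}$ such that $z_i\le\delta^2$ for all $i$, and $\E\Gamma'(P,Q)\ge g_\mu(P,Q)-1-\delta v$ for all $\mu\in J$ and all pairs of duration $v$.
\end{lem}
\begin{IEEEproof}
Take $V=\rho_\mu$ and $\ell=\lceil e^{c_1m}\rceil$ with $c_1$ small. We show that $\E\Gamma'\ge g_\mu-1$ for $v\le\ell$. By (\ref{far}), we may assume $|b-a|\le C\ell$. An optimal path is simple. It goes at most $\ell$ links outside the interval between $a$ and $b$, since otherwise it is cheaper to wait at $a$ and then move to $b$. So it lies in a deterministic set of $C\ell^2$ vertices.

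Let $N$ be a stationary flow of rate $\mu$ with source at link $0$. Then $N(Q)-N(P)$ exceeds $\Gamma'$ by at most the sum of $(N_i(t)-N_{i+1}(t)-m/2)^+$ over that set. This sum has mean at most $C\ell^2e^{-cm}\le1$. Now apply Lemma~\ref{chain}. Finally $z_i\le e^{-cm}$, so the bound on $z_i$ holds after enlarging $\delta$.
\end{IEEEproof}

\section{Packet Delay}\label{delay}

\begin{thm}\label{main}
For every $\Lambda\ge1$ there is a constant $C=C(\lambda,p_-,p_+,\Lambda)$ with the following property. If $m\ge C$, if $m\le m_i\le\Lambda m$ for all $i$, and if $h\ge e^{Cm}$, then
\[
m^{-C}\sum_{i<j}e^{-(\theta_i+\theta_j)M_{ij}}\ \le\ D-D_0\ \le\ m^{C}\sum_{i<j}e^{-(\theta_i+\theta_j)M_{ij}} .
\]
The upper bound is met by the greedy schedule with $N_0(t)=\lfloor\lambda t\rfloor$.
\end{thm}

\begin{cor}\label{hom}
If all links are identical and all buffers have size $m\ge C$, then $(D-D_0)/h=e^{-2\theta m+O(\log m)}$, uniformly in $h\ge e^{Cm}$. Here $\theta$ is the common value of the $\theta_i$.
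\end{cor}

\subsection{The lower bound}

Call a pair $i<j$ \emph{primitive} if $\theta_k\ge\max(\theta_i,\theta_j)$ for all $i<k<j$. The following bound places no restriction on the allocation.

\begin{prop}\label{lower}
Fix $K$. Let $n\ge2$ and $h\ge Cn$, and let $\mathcal P$ be a set of primitive pairs with $j-i\le K$ and $M_{ij}\le n$. Then
\[
D-D_0\ge n^{-C}\sum_{(i,j)\in\mathcal P}z_{ij}-Ch^{2/3}.
\]
\end{prop}

Consider a pair $(i,j)\in\mathcal P$ with $\theta_i\le\theta_j$. The other case is its mirror image. The \emph{short line} of the pair consists of links $i-1,\ldots,j+1$, with $X_{i-1}$ and $X_{j+1}$ replaced by independent Bernoulli($\lambda$) sequences $A$ and $B$.

\begin{lem}\label{pattern}
There are a constant $w$, a length $L\le Cn$, and an event on a block of $L$ epochs of the short line, of probability at least $n^{-C}z_{ij}$, on which the following hold. Call the block without its first and last $w$ epochs the \emph{core}.
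\begin{itemize}
\item[(a)] Waiting on link $i$ is a cheapest free path across the block, over all choices of the end links. Every cheapest one waits on link $i$ throughout the core.
\item[(b)] Inside the core, an excursion from link $i$ to link $j$ and back costs at least $1$ less than waiting on link $i$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Let $M=M_{ij}+C_0$, where $C_0$ is a large constant. The core has three phases, of lengths $t_1=t_3-t_2$, $t_2=\lceil M/(p_j-\lambda)\rceil$ and $t_3=\lceil M/(p_i-\lambda)\rceil$. Consider the tilted law with the following success probabilities, all other links being unchanged.
\[
\begin{array}{c|cccc}
 & A & X_i & X_j & B\\ \hline
\text{phase 1} & p_i&\lambda&p_j&\lambda\\
\text{phase 2} & p_i&p_j&\lambda&\lambda\\
\text{phase 3} & \lambda&\lambda&p_j&p_i
\end{array}
\]
In a phase of length $t$, let $b_k(u)$ be the sum of the first $u$ variables of link $k$ minus its tilted mean. Put $\phi(u)=\sqrt{\min(u,t-u)}$. We require, in each phase,
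\begin{equation}\label{tube}
|b_k(u)+2(k-i)\phi(u)|\le\phi(u)+C\qquad(0\le u\le t,\ \ i-1\le k\le j+1).
\end{equation}

This has tilted probability at least $n^{-C}$. To see this, cut the phase into $O(\log n)$ pieces at dyadic distances from its ends, so that $\phi^2$ is comparable to the length on all but the two end pieces. Consider a walk that starts a long piece within $\phi/2$ of its center line. By Donsker's theorem, with probability at least $c$ it stays within $\phi$ of that line and ends within $\phi/2$. The two end pieces have bounded length and are absorbed by the constants. Finally, there are boundedly many walks, and they are independent.

In each phase the tilt permutes the success probabilities, so the normalizing factors cancel. With a superscript denoting the sum over a phase, the log-likelihood ratio of the tilted law to the true law is
\[
\theta_i(A^{(1)}-X_i^{(1)})+\big(\theta_iA^{(2)}+(\theta_j-\theta_i)X_i^{(2)}-\theta_jX_j^{(2)}\big)+\theta_i(B^{(3)}-X_i^{(3)}).
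\]
On (\ref{tube}) this equals $(\theta_i+\theta_j)M+O(1)$. So (\ref{tube}) has true probability at least $n^{-C}z_{ij}$. Also $X_i^{(2)}-X_j^{(2)}\ge M-C$ with $C$ independent of $C_0$, which gives (b).

Next we measure costs in the core in excess of $\lambda$ per epoch. Waiting on link $i$ has excess $M+O(1)$. Every free path has tilted mean excess at least $M-C$, because it has boundedly many diagonal steps and one of three cases occurs.
\begin{itemize}
\item It is to the right of $i$ throughout phase 3, where all rates are at least $p_i$.
\item It is on link $i$ throughout phase 2.
\item It is on link $i-1$ throughout phase 1, and on links $i-1$ and $i$ throughout phase 2.
\end{itemize}
In each phase, its cost differs from this mean by $O(1)$ plus one term $b_k(u)-b_{k+1}(u)$ for each forward step. By (\ref{tube}), these terms are at least $-C$. So in the core no free path beats link $i$ by more than a constant.

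Finally, in the first and last $w$ epochs we require $X_i=0$ and all other variables equal to $1$. This costs a constant factor in probability. A free path that is not on link $i$ throughout the core is off link $i$ during one whole margin, where it pays at least $w-C$. For large $w$ this gives (a).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{lower}]
We may assume that $h$ is large, and we discard the pairs within $h^{2/3}$ links of either end. Let $N$ be a stationary flow of rate $\lambda$ with source at link $0$. Let $G$ be its mirror image, with an independent source at link $h+1$, so that
\[
G_i(t)=\min\{G_i(t+1)+X_i(t),\,G_{i+1}(t+1)\}.
\]
Let $H$ be a large constant multiple of $h$. Among free paths from a vertex $P$ on link $1$ to a vertex $Q$ on link $h$ within the times $[0,H]$, let $\gamma$ minimize the \emph{weight} $N(P)+\mathrm{cost}+G(Q)$.

By Lemma~\ref{exit} and (\ref{conc1}), there is a good event of probability at least $1-h^{-3}$ on which two things hold. First, all tight paths of $N$ and $G$ used below last less than $H/10$. Second, for times in $[0,H]$, the differences of $N$, the differences of $G$ and the values of $\Gamma$ are within $h^{2/3}$ of their means.

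Fix a pair in $\mathcal P$, say with $\theta_i\le\theta_j$. Take for $A$ the increments of $N_{i-1}$ and for $B$ the decrements of $G_{j+1}$. By Burke's theorem, this realizes the short line. A \emph{route} is a free path in the short line from $(i-1,0)$ to $(j+1,H)$. Suppose that it leaves link $i-1$ at time $u$ and enters link $j+1$ at time $u'$. Up to an additive term common to all routes, its cost is the weight of its portion between these two vertices.

The path $\gamma$ induces a route, whose weight is at most that of $\gamma$. Conversely, on the good event, a route with $u,u'\in[H/10,9H/10]$ extends by tight paths to a competitor of $\gamma$ with the same weight. So if some optimal route has this property, then the route induced by $\gamma$ is optimal.

We claim that on the horizon $H-L$, with probability at least $c$, an optimal route has $u,u'\in[H/4,3H/4]$. Let $\Psi(u)=\sum_{0\le t<u}A(t)+\sum_{u\le t<H-L}B(t)$ be the cost of crossing horizontally at time $u$. Since $p_k>\lambda$, with probability tending to one every interval sum of $X_k-A$ or $X_k-B$, for $i\le k\le j$, is at least $-C\log H$. Then a route costs at least $\max(\Psi(u),\Psi(u'))-C\log H$. Now $\Psi$ is a symmetric random walk. By Donsker's theorem, with probability at least $c$ its minimum on $[H/4,3H/4]$ is lower by $c\sqrt H$ than its minimum elsewhere. This proves the claim.

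Let $E_\tau$ be the event that both of the following hold.
\begin{itemize}
\item The epochs $[\tau,\tau+L)$ realize the event of Lemma~\ref{pattern}.
\item After these epochs are deleted, some optimal route with $u,u'\in[H/4,3H/4]$ passes through $(i,\tau)$.
\end{itemize}
The two conditions are independent, and every route visits link $i$. Hence $\sum_\tau\Pr[E_\tau]\ge n^{-C}z_{ij}$.

Suppose that $E_\tau$ holds. Any route becomes a route of the shortened horizon when its portion in the block is replaced by horizontal steps. By (a), its cost is therefore at least the shortened optimum plus the cost of waiting on link $i$ across the block. Inserting this wait at $(i,\tau)$ attains the bound, with $u,u'\in[H/10,9H/10]$. So every optimal route waits on link $i$ throughout the core. On the good event, $\gamma$ does so too, and by (b) it can be improved there by at least $1$.

Let $U$ be the number of triples $(i,j,\tau)$ for which $E_\tau$ holds. Then $U\le Ch^2$ and $\E U\ge n^{-C}\sum_{\mathcal P}z_{ij}$, so some outcome in the good event has $U\ge\E U-1$. Fix this outcome. Each $\tau$ occurs in at most $2K$ triples, because $\gamma$ waits on only one link in epoch $\tau+w$. So at least $U/(Cn)$ of the blocks are disjoint in time, and their improvements add.

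Let $\gamma$ run from $(1,s)$ to $(h,s')$. Comparing it with the tight path of $N$ to $(h,H)$ gives
\[
\mathrm{cost}(\gamma)\le N_h(H)-N_1(s)+G_h(H)-G_h(s')\le\lambda(s'-s)-\rho_\lambda(h)+2h^{2/3}.
\]
For $t=s'-s$ we obtain $\lambda t-\E\Gamma_t\ge\rho_\lambda(h)+U/(Cn)-3h^{2/3}$. Lemma~\ref{path} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{main}]
We have $z_{i,i+1}\ge e^{-Cm}$ and $z_{ij}\le e^{-cm(j-i)}$. So for a large constant $K$, the pairs with $j-i\le K$ carry at least half of $Z$. The two links of $[i,j]$ with the smallest $\theta$ form a primitive pair, whose term is at least $z_{ij}$. Hence the primitive pairs with $j-i\le K$ carry at least $cZ$. Apply Proposition~\ref{lower} with $n=\lceil K\Lambda m\rceil$. Since $Z\ge(h-1)e^{-Cm}$, the term $Ch^{2/3}$ is absorbed once the constant in the theorem is large.
\end{IEEEproof}

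\subsection{The upper bound}

From now on $m\le m_i\le\Lambda m$, and $m$ is large. We show that back steps on an optimal path force a rare local event. We then show that the path, although it is free to seek out such events, meets them only polynomially more often than a fixed path would.

A \emph{zigzag} on $[a,b]$, where $a<b$, is a deterministic path $\pi$ from $(a,s)$ to $(b,s')$ that stays in these links and crosses each of $v_a,\ldots,v_{b-1}$ backward at least once. Let $A$ and $B$ be Bernoulli($\lambda+1/m$) sequences, independent of each other and of $X_a,\ldots,X_b$. We define two events.
\begin{itemize}
\item $\mathcal L(\pi)$: the path $\pi$ is cheapest among paths in $[a,b]$ with its ends, and each initial segment ending at a time $\tau$ costs at most $1+\sum_{s\le t<\tau}A(t)$.
\item $\mathcal R(\pi)$: the path $\pi$ is cheapest in the same sense, and each final segment starting at a time $\tau$ costs at most $1+\sum_{\tau\le t<s'}B(t)$.
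\end{itemize}

\begin{lem}\label{zig}
Let $\pi$ have $q$ back steps, and let $\zeta=\max_{a\le i<j\le b}z_{ij}$. Then each of $\mathcal L(\pi)$ and $\mathcal R(\pi)$ has probability at most $\min(e^{-cmq},C^q\sqrt\zeta)$. Their intersection has probability at most $C^q\zeta$.
\end{lem}
\begin{IEEEproof}
In this proof, define the $\theta_k$ with $\mu=\lambda+1/m$ in place of $\lambda$. Since $M_{ab}\le\Lambda mq$, this changes $\zeta$ by a factor of at most $C^q$. Write $\zeta=e^{-E}$. Treat $A$ as an extra link $\ast$ with $\theta_\ast=0$. The function $\psi(r)=\log(1-\mu+\mu e^r)$ is convex with $\psi(0)=0$, so it is superadditive on $[0,\infty)$. Thus
\begin{equation}\label{mgf}
\log\E e^{\sigma X_k(t)}=\psi(\theta_k+\sigma)-\psi(\theta_k),\qquad\text{and}\qquad \log\E e^{-\sigma X_k(t)}\le-\psi(\sigma)\ \text{ if } 0\le\sigma\le\theta_k .
\end{equation}
Below, sums over $t$ run over the epochs in which $\pi$ waits, and $\pi(t)$ is the link on which it waits. There are at most $2q$ other epochs, and they contribute $O(q)$ to every cost.

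\emph{Competitors.} For $r>0$, let $S_r=\{k\in[a,b]:\theta_k<r\}$. Let $l_r(t)$ be the last link of $S_r$ that $\pi$ has visited by epoch $t$, or $\ast$ if there is none. Given an initial segment $\pi'$, consider the following competitor. It follows $\pi'$ until it first meets $S_r$, or to the end if it never does. It then waits on $l_r(t)$, moving horizontally whenever this link changes. Finally it moves horizontally to the end of $\pi'$. Let $\bk(\pi')$ and $\bk_r(\pi')$ be the total costs of the back steps of $\pi'$ and of these horizontal moves. On $\mathcal L(\pi)$, the comparison gives
\begin{equation}\label{comp}
\sum_{t\in\pi'}\big[X_{l_r(t)}(t)-X_{\pi(t)}(t)\big]\ge\bk(\pi')-\bk_r(\pi')-Cq .
\end{equation}

Let $Y_t(\alpha)$ be the integral of the bracket over $0<r<\alpha$. With $\alpha_t=\min(\alpha,\theta_{\pi(t)})$,
\[
Y_t(\alpha)=Y_t^+-\alpha_tX_{\pi(t)}(t),\qquad Y_t^+=\int_0^{\alpha_t}X_{l_r(t)}(t)\,dr .
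\]
The function $r\mapsto l_r(t)$ takes each of its values $l$ on a single interval, whose left end is $\theta_l$. So the first formula in (\ref{mgf}) telescopes to $\log\E e^{Y_t^+}=\psi(\alpha_t)$. Since $Y_t^+$ does not involve link $\pi(t)$, the second formula gives $\E e^{Y_t(\alpha)}\le1$. Different epochs are independent. Taking $\pi'=\pi$ and $\alpha=\max_k\theta_k$, we get from Markov's inequality
\begin{equation}\label{Ipi}
\Pr[\mathcal L(\pi)]\le C^qe^{-I},\qquad I=\int_0^{\alpha}[\bk(\pi)-\bk_r(\pi)]\,dr .
\end{equation}

\emph{The integral.} We use rainflow counting~\cite{Ryc}. The sequence of links visited by $\pi$ consists of alternating forward and backward legs. Let $\nu(i,j)$ be its number of passages from $j$ down to $i$. We claim that there is a family $\mathcal I$ of nontrivial intervals, one for each backward leg, such that $\nu(i,j)$ is the number of members containing $[i,j]$.

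Take a shortest leg other than the first and the last. Since the walk runs from its minimum to its maximum, both neighboring legs are at least as long. Record the interval of this leg, and delete the leg together with the equally long beginning of the next one. This removes one backward leg. It lowers $\nu(i,j)$ by one if the recorded interval contains $[i,j]$, and leaves it unchanged otherwise. The claim follows by induction.

Now $\bk(\pi)=\sum_{[e,f]\in\mathcal I}M_{ef}$. Also, $\bk_r(\pi)$ is the sum of $M_{ij}\nu(i,j)$ over consecutive elements $i<j$ of $S_r$. So each $[e,f]\in\mathcal I$ contributes a nonnegative amount to $\bk(\pi)-\bk_r(\pi)$, and it contributes $M_{ef}$ if it contains at most one link of $S_r$. Small values of $r$ give $I\ge cmq$. If $i<j$ are the two links of $[e,f]$ with the smallest $\theta$, then this interval contributes to $I$ at least
\[
\max(\theta_i,\theta_j)M_{ef}\ge\tfrac12(\theta_i+\theta_j)M_{ij}\ge E/2 .
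\]
With (\ref{Ipi}) and its mirror image, this proves the first assertion. It also proves the second if $\pi$ has two or more backward legs.

\emph{One backward leg.} This leg runs from $b$ to $a$. Let $i<j$ be the two links of $[a,b]$ with the smallest $\theta$. Let $\sigma$ be the least of $\theta_i+\theta_j$ and the $\theta_k$ with $i<k<j$. Then $\sigma M_{ij}\ge E$, because for such a $k$ both $\theta_kM_{ik}$ and $\theta_kM_{kj}$ are at least $E/2$. Write $\sigma=\alpha+\beta$ with $0\le\alpha\le\theta_j$ and $0\le\beta\le\theta_i$.

Let $\pi'$ end when the backward leg reaches $i$. For $r<\alpha$ we have $S_r\subset\{i\}$, so $\bk_r(\pi')=0$. By (\ref{comp}), $\sum_{t\in\pi'}Y_t(\alpha)\ge\alpha M_{ij}-Cq$ on $\mathcal L(\pi)$. Let $\pi''$ be the final segment that starts when the backward leg leaves $j$. The mirror-image variables satisfy $\sum_{t\in\pi''}\tilde Y_t(\beta)\ge\beta M_{ij}-Cq$ on $\mathcal R(\pi)$.

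In an epoch common to both sums, $\pi$ waits on a link $k$ with $i<k<j$, so $\theta_k\ge\sigma$. There $Y_t^+$ involves only $A$ and $X_i$, while $\tilde Y_t^+$ involves only $B$ and $X_j$. Hence
\[
\log\E e^{Y_t(\alpha)+\tilde Y_t(\beta)}\le\psi(\alpha)+\psi(\beta)-\psi(\sigma)\le0 .
\]
Markov's inequality for the total of the two sums gives the bound $C^qe^{-\sigma M_{ij}}\le C^q\zeta$.
\end{IEEEproof}

\begin{prop}\label{block}
Fix $C_1$. There is $C_2$ such that, for all large $m$ and all $P_0=(x,0)$ and $Q_0=(y,t)$ with $0\le t\le e^{C_1m}$,
\[
\E\Gamma(P_0,Q_0)\ge g_\lambda(P_0,Q_0)-m^{C_2}\Big(1+\sum_{i<y}z_i-\sum_{i<x}z_i\Big).
\]
\end{prop}

The proof adapts several ideas from percolation: straightness from curvature~\cite{NP}, comparison with a stationary model by crossing paths~\cite{CP}, local resampling~\cite{vdBK}, and a small change of measure along a corridor~\cite{Cha,DEP}.

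\begin{IEEEproof}
Write $\Delta=\Delta_\lambda(P_0,Q_0)$. Suppose first that $|\Delta|\ge\delta^{1/4}|y-x|$, which always holds if $y\le x$. Then $t\le C\delta^{-1/4}|\Delta|$. Lemma~\ref{crude} and (\ref{taylor}) with $\kappa=\delta^{1/3}$ give $\E\Gamma\ge g_\lambda-1+\delta|y-x|$. This suffices, because $z_i\le\delta^2$.

Otherwise $y>x$, and $(P_0,Q_0)$ has a slope within $C\delta^{1/4}$ of $\lambda$. Since $\E\Gamma^\infty\ge g_\lambda$, it is enough to prove
\begin{equation}\label{goal}
\E[\Gamma^\infty(P_0,Q_0)-\Gamma(P_0,Q_0)]\le m^C\Big(1+\sum_{x\le i<y}z_i\Big).
\end{equation}
We use the scales
\[
d_1=\lceil m^6\rceil,\qquad d_2=\lceil m^{13}\rceil,\qquad d_3=\lceil m^{80}\rceil,\qquad d_4=\lceil m^{2000}\rceil .
\]
Since $\Gamma^\infty\le t\le C(y-x)$, we may assume $y-x\ge10d_4$. An event is \emph{negligible} if its probability is at most $e^{-cm^2}$. A union of $e^{Cm}$ such events is negligible and contributes at most $1$ to (\ref{goal}).

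A \emph{$k$-geodesic} is a path from $P_0$ to $Q_0$ of cost at most $\Gamma(P_0,Q_0)+k$. Each of its subpaths is within $k$ of optimal. Let $\gamma$ be a $0$-geodesic, chosen by a fixed rule. For $k\le t$, all $k$-geodesics lie in the region of vertices with times in $[0,t]$ and links within $2t$ of $[x,y]$. Let $\mathcal G$ be the event that, for all pairs in this region, $\Gamma'$ and the finite values of $\Gamma^\infty$ are within $m\sqrt v$ of their means, where $v$ is the duration. Its complement is negligible by (\ref{conc1}).

\emph{Step 1: Nearly optimal paths are straight.} Assume $\mathcal G$. Let $\pi$ be a subpath of a $k$-geodesic, from $P$ to $Q$, whose displacement $d$ satisfies $\max(d_1,k^{6/5})\le d\le5d_4$. We claim the following.
\begin{itemize}
\item[(i)] $|\Delta_\lambda(P,P')|\le Cd^{11/12}$ for each vertex $P'$ of $\pi$. In particular, $\pi$ lasts at most $Cd$.
\item[(ii)] The back steps of $\pi$ cost at most $Cd^{5/6}$ in total.
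\item[(iii)] $\pi$ has at least $cd$ waits of cost $1$.
\end{itemize}
Drop the upper limit on $d$ for the moment, and suppose that $(P,Q)$ has a slope $\mu\in J_0$. By Lemma~\ref{exit} and $\mathcal G$,
\begin{equation}\label{costup}
\mathrm{cost}(\pi)\le g_\mu(P,Q)+Cd^{5/6}\le Cd .
\end{equation}
So $\pi$ stays within $Cd$ links of $P$. Split $\pi$ at $P'$, and apply Lemma~\ref{crude} with rate $\mu\pm\kappa$ to the first part and with rate $\mu$ to the second. This gives
\[
\mathrm{cost}(\pi)\ge g_\mu(P,Q)+\kappa|\Delta_\mu(P,P')|-C(\kappa^2d+\delta d+d^{2/3}).
\]
With $\kappa=d^{-1/12}+\sqrt\delta$ we obtain $|\Delta_\mu(P,P')|\le C\kappa d$. Consequently, every subpath of $\pi$ with displacement at least $d/2$ has a slope within $C\kappa$ of $\mu$.

Extending a subpath by one edge changes its displacement by at most one. So the given $\pi$ lies in a nested sequence of at most $Cm$ subpaths, with displacements $d,2d,4d,\ldots$, that ends with the whole $k$-geodesic. Induct from the largest to the smallest. All the slopes are then within $C(\delta^{1/4}+m\sqrt\delta+d^{-1/12})$ of $\lambda$, and so they remain in $J_0$. For $d\le5d_4$ this bound is at most $Cd^{-1/12}$, and (i) follows.

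With back steps at half price, $\pi$ still costs at least $\Gamma'(P,Q)\ge g_\mu(P,Q)-Cd^{2/3}$. Comparing with (\ref{costup}) gives (ii). Finally, $g_\mu(P,Q)$ is a sum of $d$ terms $\mu f_i'-f_i\ge c$, which gives (iii).

\emph{Step 2: Back steps come in short groups.} Still assume $\mathcal G$. Call a relay \emph{active} if $\gamma$ crosses it backward. An inactive relay between links $x$ and $y$ is crossed exactly once. A \emph{cluster} is a maximal run $v_a,\ldots,v_{b-1}$ of active relays. A \emph{group} is a maximal sequence of clusters in which neighbors are separated by at most $d_2$ inactive relays.

Let $[a,a+d]\subset[x,y]$ with $d_1\le d\le5d_4$. All visits of $\gamma$ to these links occur between its first visit to $a$ and its last visit to $a+d$. By Step 1, they span at most $Cd$ epochs, and at most $Cd^{5/6}$ relays between these links are active. In particular, any $d_3$ consecutive relays in $[x,y]$ include $2d_2$ consecutive inactive ones.

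Choose a link in the middle of such an inactive run at distance between $3d_4$ and $4d_4$ from $x$, and another likewise from $y$. Call the groups between these two links \emph{inner}. An inner group spans fewer than $d_3$ relays and lasts at most $Cd_3$. Each of its clusters spans fewer than $d_1$ relays, and $\gamma$ traverses it as a zigzag lasting at most $Cd_1$.

Any portion of $\gamma$ with nonnegative displacement can be replaced by a free path whose cost is at most its duration. Doing so for the two end portions and for the inner groups gives
\begin{equation}\label{count}
\Gamma^\infty-\Gamma\le Cd_4\,(1+\text{the number of inner groups}).
\end{equation}

\emph{Step 3: An inner group forces a rare local event.} Fix a vertex $(a,s)$ with $x+3d_4\le a\le y-3d_4$. Its \emph{box} consists of the links within $2d_3$ of $a$ and the epochs within $Cd_3$ of $s$. Let $\tilde X$ agree with $X$ in the box and be an independent copy outside it.

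Put $e=a-1-d_2$. From $\tilde X$, build a stationary flow $N$ of rate $\lambda+1/m$ with source at link $e-1$, and let $A$ be the increments of $N_{a-1}$. For each $b\in(a,a+d_3]$, build the mirror-image sequence $B$ from the links to the right of $b$, with an independent source. It is used for zigzags that end on link $b$.

Consider zigzags in $[a,a+d_3]$ that last at most $Cd_1$ and start at most $Cd_3$ epochs after $s$. We take the box large enough to contain them with $d_3$ epochs to spare. Let $F(a,s)$ be the event that some such zigzag $\pi$, starting at $(a,s)$, satisfies $\mathcal L(\pi)$ and one of the following:
\begin{itemize}
\item $\mathcal R(\pi)$ holds;
\item $\mathcal R(\pi')$ holds for such a zigzag $\pi'$ on links strictly to the right of those of $\pi$.
\end{itemize}
This event is independent of $X$ outside the box.

There are at most $m^{Cq}$ of these zigzags with $q$ back steps. Use the bound $e^{-cmq}$ of Lemma~\ref{zig} when $q$ exceeds a large constant, and the other bounds otherwise. Recall that $\zeta\ge e^{-Cm}$. For a given interval of links, the union of the events $\mathcal L\cap\mathcal R$ then has probability at most $m^C\zeta$. The unions of the events $\mathcal L$ and of the events $\mathcal R$ each have probability at most $m^C\sqrt\zeta$. In the second alternative above, the two events depend on disjoint sets of links, and $\sqrt{\zeta\zeta'}\le\zeta+\zeta'$. Hence
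\begin{equation}\label{PF}
\Pr[F(a,s)]\le m^C\sum_{a\le i\le a+d_3}z_i .
\end{equation}

We claim that, apart from a negligible event, $F(a,s)$ holds whenever $\gamma$ enters an inner group at $(a,s)$. By symmetry, it suffices to verify $\mathcal L$ for the first cluster. Let $P'$ be a vertex of its zigzag, at a time $\tau\le s+Cd_1$. The relays $v_e,\ldots,v_{a-1}$ are inactive, so $\gamma$ is free from the moment it leaves link $e$ until $(a,s)$.

Consider the tight path of $N$ from link $e$ to $(a-1,\tau)$. Raising the rate by $1/m$ raises $\sum_{e<i<a}f_i'$ by at least $cd_2/m$, which is much larger than $d_2^{11/12}+d_1$. By Lemma~\ref{exit} and (i), the tight path therefore leaves link $e$ strictly before $\gamma$ does, apart from a negligible event. It also lies in the box, where $\tilde X=X$.

The path $\gamma$ leaves link $a-1$ at a time $s_0\in\{s-1,s\}$, and $s_0\le\tau$. So the two paths share a vertex $O$: take the last vertex of $\gamma$ on the first link after $e$ on which the tight path stays at least as late as $\gamma$. From $(a-1,\tau)$ one reaches $P'$ at no cost. Since $\gamma$ is optimal, its cost from $O$ to $P'$ is at most $N_{a-1}(\tau)-N(O)$. Its cost from $O$ to $(a-1,s_0)$ is at least $N_{a-1}(s_0)-N(O)$, because that portion is free. Subtracting shows that its cost from $(a,s)$ to $P'$ is at most $1+\sum_{s\le u<\tau}A(u)$. This proves the claim.

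\emph{Step 4: The optimal path rarely meets the local event.} Let $\mathcal C(a,s)$ be the corridor of vertices $P'$ on links $[a-d_4,a+2d_4]$ with $|\Delta_\lambda((a,s),P')|\le Cd_4^{11/12}$. We claim that
\begin{equation}\label{palm}
\Pr[F(a,s),\ (a,s)\in\gamma]\le\Pr[F(a,s)]\,\Big(6\Pr[\gamma\text{ meets }\mathcal C(a,s)]+e^{-cm^2}\Big).
\end{equation}
Let $k\le Cd_3$ be twice the number of epochs in the box. Let $\mathcal N$ be the event that some $k$-geodesic passes through $(a,s)$. Resampling $X$ in the box changes every path cost by at most $k/2$. So if $(a,s)\in\gamma$, the resampled configuration is in $\mathcal N$. That configuration has the law of $X$ and is independent of $F(a,s)$. Thus the left side of (\ref{palm}) is at most $\Pr[F(a,s)]\Pr[\mathcal N]$.

Now obtain $X^-$ from $X$ by turning each $1$ in the corridor into $0$, independently with probability $\xi=Ck/d_4$. On $\mathcal N\cap\mathcal G$, the $k$-geodesic through $(a,s)$ has a subpath of displacement $d_4$ starting there. By Step 1, this subpath lies in the corridor and has at least $cd_4$ waits of cost $1$. With probability at least $1/2$, more than $k$ of them are turned to $0$. The path then becomes cheaper than every path that avoids the corridor. Hence
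\[
\Pr[\mathcal N\cap\mathcal G]\le2\Pr[\gamma(X^-)\text{ meets }\mathcal C(a,s)].
\]

The log-likelihood ratio of the law of $X^-$ to that of $X$ is a sum of at most $Cd_4^{23/12}$ independent terms. Each is $O(\xi)$ and has mean $O(\xi^2)$ under the law of $X^-$. We have $\xi^2d_4^{23/12}\le Cd_3^2d_4^{-1/12}\le m^{-2}$. By Hoeffding's inequality, the sum exceeds $1$ with negligible probability under that law. So the probability of any event for $X^-$ is at most three times its probability for $X$, plus $e^{-cm^2}$. This proves (\ref{palm}).

By Step 2, on $\mathcal G$ and for fixed $a$, the path $\gamma$ meets $\mathcal C(a,s)$ for at most $Cd_4$ values of $s$. Sum (\ref{palm}) over $s$ and $a$, and use (\ref{PF}). The mean number of inner groups on $\mathcal G$ is then at most $1+m^C\sum_{x\le i<y}z_i$. With (\ref{count}), this proves (\ref{goal}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{main}]
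Choose $C_1$ so that $\ell=\lfloor e^{C_1m}\rfloor$ satisfies $\ell^{-1/3}\le\min_{i<h}z_i$, and let $h\ge\ell^3$. By Proposition~\ref{block}, Lemma~\ref{chain} applies with $\mu=\lambda$ and $V(b)=\rho_\lambda(b)+m^{C_2}\sum_{i<b}z_i$. So for every $t$,
\[
\lambda t-\E\Gamma_t\le\rho_\lambda(h)+m^{C_2}Z+\sqrt\ell+t\ell^{-1/3}.
\]
For a large constant $C_3$ and $t>C_3h$, Lemma~\ref{crude} with $\mu=\max J$ gives $\lambda t-\E\Gamma_t\le-ct$. By (\ref{conc1}), these values of $t$ add $O(1)$ to $\E\sup_t(\lambda t-\Gamma_t)$. Also by (\ref{conc1}), $\E\max_{t\le C_3h}(\E\Gamma_t-\Gamma_t)\le Ch^{2/3}$. Each of $\sqrt\ell$, $h\ell^{-1/3}$ and $h^{2/3}$ is at most $CZ$. Lemma~\ref{path} now gives $D\le D_0+m^CZ$, with the schedule named in the theorem.
\end{IEEEproof}

\section{Delay and Memory Trade-offs}\label{trade}

Theorem~\ref{main} suggests placing about $\log(1/\eta)/(\theta_i+\theta_j)$ packets of memory between every two links $i$ and $j$, if the added delay is to be at most $\eta$ per hop. The cheapest way to meet all these demands is given by
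\begin{equation}\label{rec}
x_1=0,\qquad x_j=\max_{i<j}\Big(x_i+\frac1{\theta_i+\theta_j}\Big),\qquad W=x_h .
\end{equation}

\begin{thm}\label{alloc}
There is $C=C(\lambda,p_-,p_+)$ such that the following holds for $0<\eta\le1/C$ and $h\ge\eta^{-C}$. Among all allocations $(m_1,\ldots,m_{h-1})$ with $D\le D_0+\eta h$, the least total memory is
\[
W\Big(\log\frac1\eta+O\Big(\log\log\frac1\eta\Big)\Big).
\]
It is attained, to this accuracy, by $m_i=\lceil(x_{i+1}-x_i)(\log\frac1\eta+C'\log\log\frac1\eta)\rceil$ for a suitable constant $C'$.
\end{thm}
\begin{IEEEproof}
Let $\Theta=\log(1/\eta)$ and $\Theta_\pm=\Theta\pm C'\log\Theta$. The increments of $x$ lie in $[c,C]$, so $W$ is comparable to $h$.

The stated allocation uses at most $W\Theta_++h$ memory, and all its buffers are comparable to $\Theta$. It satisfies $(\theta_i+\theta_j)M_{ij}\ge\Theta_+\max(1,c(j-i))$, so $Z\le Che^{-\Theta_+}$. For large $C'$, Theorem~\ref{main} gives $D-D_0\le\eta h$.

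Conversely, take any allocation with $D-D_0\le\eta h$. Following the maxima in (\ref{rec}) gives a sequence of links from $1$ to $h$. It maximizes the sum of $1/(\theta_i+\theta_j)$ over consecutive pairs, and the sum is $W$. Each such pair has $x_j-x_i\le C$, so $j-i$ is bounded. Each is also primitive, since inserting a link $k$ with $\theta_k<\max(\theta_i,\theta_j)$ would increase the sum.

Let $\mathcal P$ consist of those consecutive pairs with $(\theta_i+\theta_j)M_{ij}\le\Theta_-$. Proposition~\ref{lower} with $n=\lceil C\Theta\rceil$ gives
\[
\Theta^{-C}|\mathcal P|\,e^{-\Theta_-}\le\eta h+Ch^{2/3}\le2\eta h .
\]
So $|\mathcal P|\le h/\Theta$ if $C'$ is large. The remaining pairs enclose disjoint sets of relays. Their memory is at least $\Theta_-(W-Ch/\Theta)\ge W(\Theta-C\log\Theta)$.
\end{IEEEproof}

A common rule sizes each buffer so that the corresponding unlimited queue overflows it with probability $\eta$. This uses about $\log(1/\eta)\sum_i1/\theta_i$ memory. Since $1/(\theta+\theta')\le(1/\theta+1/\theta')/4$, we have $W\le\frac12\sum_i1/\theta_i$. So, to leading order, at most half of that memory is needed for a delay allowance $\eta$.

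As an example, repeat the erasure pattern $(0.2,0.5,0.5,0.2)$ of~\cite{VTF} periodically and take $\lambda=0.4$. The exponents are $\log6$ for the good links and $\log1.5$ for the bad ones. Per period, $W$ grows by $2.47$, against $6.05$ for the overflow rule. Half of the memory goes to the relay between the two bad links, which is the Type 2 node favored in~\cite{VTF}. The other half is forced by the next pair of bad links, which are three relays apart.

The factor $2$ in Corollary~\ref{hom} is not visible in the decoupled chains of~\cite{VTF}. For identical links, consider a solution of their equations that is the same at every node, has throughput $\lambda$, and has blocking probability tending to zero with $m$. That probability is then $O(e^{-\theta m})$. Up to changes of this order in its parameters, the occupancy law is the unlimited one truncated at $m$. By Little's law, the delay per hop changes by $-(1+o(1))(m/p)e^{-\theta m}$. The true correction is positive and has twice this exponent.

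\section{Conclusions}\label{conc}

For long erasure lines with large, comparable buffers and a fixed throughput below the min-cut, we found the delay caused by finite buffers up to polynomial factors. This determines, to leading order, the least memory for a small delay allowance and an allocation that attains it. The powers of $m$ in our bounds are large and were not optimized, so the results are asymptotic. We have not determined the prefactor. We also have not treated short lines, coding at the relays, or throughputs that approach the min-cut as the buffers grow.

\end{document}
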